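\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{DEAM Climbs under Gaussian Noise in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DEAM is a variant of AMSGrad that computes its momentum weight and a backtrack term from the angle between the preconditioned momentum and the new gradient. The familiar counterexamples for adaptive optimizers use skewed noise or adversarial gradients. We show that additive i.i.d.\ Gaussian noise is enough to defeat DEAM, even when the noise is far smaller than the gradient. In every sufficiently large dimension $n$, we construct a linear loss and a nonsingular covariance, with signal-to-noise ratio of order $n^{1/8}$, on which DEAM drives the loss to $+\infty$ almost surely. This holds for the published constants and all learning rates $\eta t^{-\alpha}$ with $0\le\alpha<1$. Divergence also occurs, with probability arbitrarily close to one, on smooth convex objectives with a unique minimizer. The exponent $1/8$ is optimal once the jump of size $0.001$ in DEAM's weight is removed. With the jump, we prove descent on linear losses above order $n^{1/4}$. Finally, among continuous angle rules that have positive weight, have backtrack coefficient of modulus below one, and are $C^3$ on each side of the right angle, only the constant rules descend on every linear loss with Gaussian noise.
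\end{abstract}

\section{Introduction}

Momentum methods usually average gradients with a fixed weight. Bai, Ren and Zhang~\cite{deam} proposed to let the trajectory choose this weight. Their algorithm, DEAM, measures a \emph{discriminative angle} between the preconditioned momentum and the new gradient. A larger angle gives the gradient more weight, and an obtuse angle also undoes part of the previous step. They state a sublinear regret bound for convex losses, assuming bounded gradients, bounded iterates, and a weight offset $\epsilon$ that increases to one. The algorithm itself is specified with a small constant $\epsilon$.

It is natural to ask whether that algorithm has a guarantee in the standard stochastic model, where each gradient is observed with independent Gaussian noise. This model lies outside the hypotheses of their theorem, but it looks favorable. A weight that depends on the current gradient can rectify skewed noise, whereas Gaussian noise is symmetric. Moreover, when the noise is small, the observed gradients nearly all point in the same, correct direction.

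In this paper we show that neither symmetry nor any fixed signal-to-noise ratio protects DEAM. The cause is the way its angle is measured: one of the two vectors is preconditioned and the other is not. We write DEAM$^\circ$ for the continuous version of DEAM, in which $\epsilon$ is added to both branches of the weight. Our results are as follows.
\begin{itemize}
\item In every large dimension $n$, both DEAM and DEAM$^\circ$ almost surely climb some linear loss with Gaussian noise at signal-to-noise ratio $\Omega(n^{1/8})$ (Theorem~\ref{thm:climb}). With learning rate $\eta/\sqrt t$, their expected regret on a smooth convex objective can be $\Omega(T^{3/2}/\sqrt{\log T})$ (Corollary~\ref{cor:convex}).
\item On linear losses with Gaussian noise, DEAM$^\circ$ descends whenever the ratio exceeds $Cn^{1/8}$, so its threshold is $\Theta(n^{1/8})$. For DEAM itself, the threshold lies between the orders $n^{1/8}$ and $n^{1/4}$ (Theorem~\ref{thm:descend}).
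\item Every nonconstant continuous rule for the weight and the backtrack term, if it is $C^3$ on each side of $\pi/2$, climbs on some Gaussian instance. Constant rules always descend (Theorem~\ref{thm:rigid}). Here weights lie in $(0,1]$ and backtrack coefficients in $(-1,1)$.
\end{itemize}
The results concern the full algorithm, with zero initial buffers and its running maximum of second moments. They are asymptotic in time, and we have not optimized the dimensions required.

Section 2 discusses earlier work. Section 3 constructs the example and proves that DEAM climbs on it. Section 4 proves the descent guarantee and treats other rules. Section 5 concludes.

\section{Related Works}

\noindent\textbf{Adaptive Learning Rates}: Reddi et al.~\cite{reddi} showed that Adam can fail on convex problems with rare large gradients, and proposed AMSGrad. Alacaoglu et al.~\cite{alacaoglu} proved sublinear regret for projected AMSGrad with constant momentum and bounded gradients. Heilman and Mohanty~\cite{heilman} gave further periodic and i.i.d.\ counterexamples for Adam, again with skewed gradients.

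\noindent\textbf{Alignment-Driven Momentum}: Cautious optimizers~\cite{cautious} and torque-aware momentum~\cite{tam} also react to the agreement between momentum and gradient. The closest negative results we know are the counterexample for Cautious Adam by Chang and Yuan~\cite[Appendix A]{mgup} and the example of gate-induced bias in~\cite[Appendix H]{agam}. Both use a strongly skewed two-point distribution, so the noise dominates the signal. We know of no earlier example for an alignment-driven method in which the loss diverges under additive Gaussian noise of vanishing relative size.

\noindent\textbf{Symmetric Noise}: Symmetry is a standard way to remove the bias of a nonlinear update. It has been used for sign descent~\cite{bernstein}, for clipping~\cite{clipping}, and for Adam on simple quadratic problems~\cite{symmetry}. Our results show that this approach does not extend to DEAM. In physics, motion against an applied force in a symmetric system is known as absolute negative mobility~\cite{mobility}.

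\noindent\textbf{Tools}: Averaging through empirical measures~\cite{borkar} and the Poisson equation~\cite{bmp} are standard in stochastic approximation. We also use Harris's theorem~\cite{harris} and Abel's classical inversion argument.

\section{Proposed Construction}

A \emph{rule} is a pair of functions
\[
\beta:[0,\pi]\to[\underline\beta,1],\qquad d:[0,\pi]\to[-\bar d,\bar d],\qquad \underline\beta>0,\quad \bar d<1,
\]
that are continuous except possibly at $\pi/2$. Fix $\mb w_1\in\R^n$, $\beta_2\in(0,1)$, and $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $0\le\alpha<1$. Starting from $\mb m_0=\mb v_0=\hat{\mb v}_0=\mb\Delta_0=\mb0$, the algorithm computes
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_t&=\angle(\mb e_{t-1},\mb g_t),&
\mb m_t&=\mb m_{t-1}+\beta(\theta_t)(\mb g_t-\mb m_{t-1}),\\
\mb v_t&=\beta_2\mb v_{t-1}+(1-\beta_2)\mb g_t\odot\mb g_t,&
\hat{\mb v}_t&=\max\{\hat{\mb v}_{t-1},\mb v_t\},\\
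\mb\Delta_t&=d(\theta_t)\mb\Delta_{t-1}-\eta_t\mb m_t/\sqrt{\hat{\mb v}_t},&
\mb w_{t+1}&=\mb w_t+\mb\Delta_t.
\end{aligned}
\end{equation}
Here $\mb e_t$ is the unit vector along $\mb m_t/\sqrt{\hat{\mb v}_t}$, or a fixed unit vector if that direction is undefined. DEAM is the rule
\[
\beta(\theta)=\begin{cases}\sin\theta/K+\epsilon,&\theta<\pi/2,\\ 1/K,&\theta\ge\pi/2,\end{cases}
\qquad d(\theta)=\min\{\tfrac12\cos\theta,0\},
\]
with $K=10(2+\pi)/(2\pi)$ and $\epsilon=0.001$. DEAM$^\circ$ uses $1/K+\epsilon$ in the second branch. We write $|\cdot|$ for the Euclidean norm.

\begin{defn}
An \emph{instance} is a pair $(\mb a,\Sigma)$ with $\mb a\ne\mb0$ and $\Sigma$ positive definite. Its gradients are $\mb g_t=\mb a+\bxi_t$, where the $\bxi_t\sim\mathcal N(0,\Sigma)$ are independent. Its \emph{signal-to-noise ratio} is $|\mb a|/\sqrt{\tr\Sigma}$. A rule \emph{descends} on the instance if $\mb a^\top\mb w_t\to-\infty$ almost surely, and \emph{climbs} if $\mb a^\top\mb w_t\to+\infty$ almost surely. In both cases we require this for every choice of $\mb w_1,\beta_2,\eta,\alpha$.
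\end{defn}

Throughout, $\sigma_i=\sqrt{\Sigma_{ii}}$ and $P=\diag(1/\sigma_i)$. We will see that the preconditioner becomes proportional to $P$.

\subsection{The Uphill Instance}

\subsubsection{Motivation}
With preconditioner $P$, the discriminative angle satisfies
\[
\cos\theta=\frac{\mb m^\top P\mb g}{|P\mb m|\,|\mb g|}.
\]
A block of $k$ coordinates, each with gradients of size $s$, contributes about $ks$ to the numerator, $k$ to $|P\mb m|^2$, and $ks^2$ to $|\mb g|^2$. Different blocks can therefore control these three quantities. In particular, many coordinates with negligible gradients can change $|P\mb m|$, and hence the strength of the backtrack. If their noise is correlated with that of another block, the steps of that block are undone more in one direction than in the other.

\subsubsection{Mechanism}
Call $(\mb a,\mb u\mb u^\top)$ a \emph{rank-one pair} if all $u_i>0$ and $\mb a$ is not a multiple of $\mb u$. We first construct such a pair and later make its covariance nonsingular. For a small constant $\delta\in(0,1)$, put
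\[
N=\lfloor(n-1)/2\rfloor,\qquad N'=n-1-N,\qquad S=\sqrt\delta\,N^{1/8},\qquad \nu=\delta/S,
\]
and define $\mb a$ and $\mb u$ by Table~\ref{tab:blocks}.

\begin{table}[h]
\centering
\begin{tabular}{ccccl}
\toprule
Block&Coordinates&$u_i$&$a_i/u_i$&Role\\
\midrule
I&$N$&$N^{-1/2}$&$\nu$&moves uphill\\
II&$N'$&$N^{-2}$&$-1$&makes the backtrack asymmetric\\
III&$1$&$1$&$S$&carries the large gradient\\
\bottomrule
\end{tabular}
\caption{The rank-one pair.}\label{tab:blocks}
\end{table}

Block II will create a bias of order $1/S$, which reverses the weak signal $\nu$ in block I. Block I then increases the loss at a rate of order $S^2/\delta$, while block III decreases it at a rate of order $S^2$.

\subsection{Theoretical Analysis}

We first reduce the long-run behavior of \eqref{eq:alg} to a question about one step.

\begin{defn}
A \emph{steady state} of an instance or a rank-one pair $(\mb a,\Sigma)$ is a joint law of $(\mb m,\mb q,W,\mb e,\bxi,\mb g,\theta,\beta,d)$, with all moments finite, such that:
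\begin{enumerate}
\item[(S1)] $\bxi\sim\mathcal N(0,\Sigma)$ is independent of $(\mb m,\mb q,W,\mb e)$, and $\mb g=\mb a+\bxi$.
\item[(S2)] $|\mb e|=1$, $P\mb m=|P\mb m|\mb e$, and $|\mb g|\cos\theta=\mb e^\top\mb g$.
\item[(S3)] $(\beta,d)\in[\underline\beta,1]\times[-\bar d,\bar d]$, and $(\beta,d)=(\beta(\theta),d(\theta))$ whenever $\theta\ne\pi/2$.
\item[(S4)] $(\mb m',\mb q',W')$ has the same law as $(\mb m,\mb q,W)$, where
\[
\mb m'=\mb m+\beta(\mb g-\mb m),\qquad \mb q'=d\mb q+\mb m',\qquad W'=dW+1.
\]
\end{enumerate}
Its \emph{ascent rate} is $\cR=-\E[\mb a^\top P\mb q]$.
\end{defn}

\begin{lemma}\label{lem:steady}
In every steady state, $\theta\ne\pi/2$ and $|W|\le1/(1-\bar d)$ almost surely. If the rule has $d\le0$, then $W\ge1-\bar d$. For all $\mb x\in\R^n$ and $k\ge1$,
\begin{equation}\label{eq:moments}
\|\mb x^\top(\mb m-\mb a)\|_{L^k}+\|\mb x^\top(\mb q-W\mb a)\|_{L^k}\le C_k\sqrt{\mb x^\top\Sigma\mb x},
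\end{equation}
where $C_k$ depends only on $k,\underline\beta,\bar d$. For a rank-one pair, we have $\mb g=\mb a+z\mb u$, $\mb m=\mb a+M\mb u$ and $\mb q=W\mb a+D\mb u$, with $z\sim\mathcal N(0,1)$ independent of $(M,D)$. The variables $M,D$ have $L^k$ norms at most $C_k$, their joint law is invariant under
\begin{equation}\label{eq:scalar}
M'=M+\beta(z-M),\qquad D'=dD+M',
\end{equation}
and
\begin{equation}\label{eq:rate}
\cR=-\E[W]\sum_i a_i^2/u_i-\E[D]\sum_i a_i.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\mb m'-\mb a=(1-\beta)(\mb m-\mb a)+\beta\bxi,\qquad
\mb q'-W'\mb a=d(\mb q-W\mb a)+(\mb m'-\mb a).
\]
Minkowski's inequality and (S4) give \eqref{eq:moments}. They also give $\|W\|_{L^k}\le1/(1-\bar d)$ for every $k$. For a rank-one pair, apply \eqref{eq:moments} to $\mb x\perp\mb u$ and to $\mb x=\mb u/|\mb u|^2$. This yields the scalar representation and its moment bounds, and \eqref{eq:scalar} and \eqref{eq:rate} follow by substitution.

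If $\Sigma$ is nonsingular, then $\mb e^\top\mb g\ne0$ almost surely by (S1). For a rank-one pair and fixed $M$, the affine function $z\mapsto(\mb a+M\mb u)^\top P(\mb a+z\mb u)$ is positive at $z=M$, so it has at most one zero. Thus $\theta\ne\pi/2$ almost surely in both cases.

Finally, if $d\le0$, the map $W\mapsto dW+1$ contracts the distance to $[1-\bar d,1]$ by the factor $\bar d$. By (S4), that distance is zero.
\end{proof}

Define the effective learning rates and their sums by
\[
\lambda_t=\frac{\eta_t}{\sqrt{2(1-\beta_2)\log(t+1)}},\qquad \tau_T=\sum_{t\le T}\lambda_t\longrightarrow\infty.
\]

\begin{lemma}\label{lem:average}
(a) If every steady state of an instance has $\cR<0$, then the rule descends on it.

(b) Suppose that every steady state of a rank-one pair has $\cR>0$. Then there are $\gamma,\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$ and $\mb g_t=\mb a_t+\bxi_t$, where $\mb a_t$ is determined by the past, $|\mb a_t-\mb a|\le\rho$, and $\bxi_t\sim\mathcal N(0,\mb u\mb u^\top+\rho^2I)$ is independent of the past. Then, for every $\mb w_1,\beta_2,\eta,\alpha$,
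\[
\liminf_{T\to\infty}\mb a^\top\mb w_{T+1}/\tau_T\ge\gamma\qquad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
We treat the two parts together, taking $\mb a_t=\mb a$ and $\rho=0$ in (a). Let $P$ correspond to the covariance of $\bxi_t$.

\emph{The preconditioner.} For independent standard normal variables $z_j$, put $X_t=\sum_{j\le t}\beta_2^{t-j}z_j^2$. For $0<s<1/2$,
\[
\E e^{sX_t}\le\prod_{j\ge0}(1-2s\beta_2^j)^{-1/2}<\infty,
\]
so the Borel--Cantelli lemma gives $\limsup X_t/\log t\le2$. Also $X_t\ge z_t^2$ and $\max_{j\le t}z_j^2/\log t\to2$. Hence $\max_{j\le t}X_j/\log t\to2$ almost surely. Since $\sqrt{v_{t,i}}$ is a weighted Euclidean norm of past gradients, the bounded terms $\mb a_j$ change it by a bounded amount. Therefore
\[
\eta_t\mb m_t/\sqrt{\hat{\mb v}_t}=\lambda_tP_t\mb m_t,\qquad P_t\to P\quad\text{almost surely}.
\]

\emph{Empirical laws.} Put $d_t=d(\theta_t)$, $\mb q_t=d_t\mb q_{t-1}+\mb m_t$ and $W_t=d_tW_{t-1}+1$, starting from zero. Let
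\[
U_t=(\mb m_{t-1},\mb q_{t-1},W_{t-1},\mb e_{t-1},\bxi_t,\mb g_t,\theta_t,\beta(\theta_t),d_t).
\]
We have $|\mb m_t|\le\sum_j(1-\underline\beta)^j|\mb g_{t-j}|$ and $|\mb q_t|\le\sum_j\bar d^{\,j}|\mb m_{t-j}|$. Young's convolution inequality and the strong law bound $\limsup T^{-1}\sum_{t\le T}|U_t|^k$ by a constant for each $k$, uniformly in $\rho\le1$. Thus the empirical laws of $U_1,\dots,U_T$ are almost surely tight, and their moments converge along every weakly convergent subsequence.

Almost surely, every limit law satisfies (S1)--(S4), except that $\mb g=\mb a+\bxi$ is weakened to $|\mb g-\mb a-\bxi|\le\rho$. For the independence in (S1), apply the strong law to the bounded martingale differences
\[
F(\mb m_{t-1},\mb q_{t-1},W_{t-1},\mb e_{t-1})\,\big(G(\bxi_t)-\E G(\bxi_t)\big),
\]
with $F,G$ in countable determining families of bounded continuous functions. Condition (S2) follows from $P_t\to P$. Condition (S3) defines a closed set. Condition (S4) holds because a time shift changes an empirical law by $O(1/T)$ in total variation.

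Consequently, every limit point of $-T^{-1}\sum_{t\le T}\mb a^\top P\mb q_t$ is the ascent rate of a limit law. In (a), the largest limit point is therefore negative. In (b), all limit points are at least some $\gamma>0$ once $\rho$ is small. Otherwise, take limit laws with $\rho\to0$ and $\limsup\cR\le0$. By the uniform moment bounds, a subsequence converges to a steady state of the rank-one pair with $\cR\le0$, a contradiction.

\emph{The iterates.} The error $\mb r_t=\mb\Delta_t+\lambda_tP\mb q_t$ satisfies
\[
\mb r_t=d_t\mb r_{t-1}+d_t(\lambda_t-\lambda_{t-1})P\mb q_{t-1}+\lambda_t(P-P_t)\mb m_t\qquad(t\ge2).
\]
The weights $\lambda_t$ decrease and have infinite sum. By summation by parts, the $\lambda$-weighted means of any sequence lie asymptotically between the lower and upper limits of its ordinary means. Since $\lambda_{t-1}/\lambda_t\to1$ and $|d_t|\le\bar d$, it follows that $\sum_{t\le T}|\mb r_t|=o(\tau_T)$. Hence
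\[
\mb a^\top\mb w_{T+1}=-\sum_{t\le T}\lambda_t\mb a^\top P\mb q_t+o(\tau_T),
\]
and the same fact about weighted means proves both claims.
\end{proof}

The next lemma handles the jump in DEAM's weight. Let $\beta_+=1/K+\epsilon$. Let $\beta_-=1/K$ for DEAM and $\beta_-=\beta_+$ for DEAM$^\circ$. Let $Q$ be the Markov kernel that draws $z\sim\mathcal N(0,1)$ and moves $x$ to $x+\beta_+(z-x)$ if $xz>0$, and to $x+\beta_-(z-x)$ otherwise.

\begin{lemma}\label{lem:poisson}
The kernel $Q$ has a unique invariant law $\mu$, which is symmetric and has a density. There is a function $G$ with $G(x)-QG(x)=x$, $|G(x)|\le C(1+|x|)$, and
\begin{equation}\label{eq:G}
|G(x)-G(y)|\le C(1+|x|+|y|)\big(|x-y|+\mb1\{xy\le0\}\big).
\end{equation}
\end{lemma}

\begin{proof}
We use Harris's theorem in the following form~\cite{harris}. Suppose that $V\ge0$, that $QV\le bV+C$ with $b<1$, and that on each sublevel set of $V$ the laws $Q(x,\cdot)$ dominate a common nonzero measure. Then $Q$ has a unique invariant law $\mu$, and there are $C'<\infty$ and $r<1$ such that $|Q^tF(x)-\int F\,d\mu|\le C'r^t(1+V(x))$ whenever $|F|\le1+V$.

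Here $V(x)=|x|$ satisfies $QV\le(1-\beta_-)V+1$. For $|x|\le R$, the transition density is bounded below on $[R+1,R+2]$. The theorem therefore applies. The kernel has a density and commutes with $x\mapsto-x$, so $\mu$ has a density and is symmetric. For $F(x)=x$, the series $G=\sum_{t\ge0}Q^tF$ thus converges, has linear growth, and solves $G-QG=F$.

For $x>0$, the transition density at $y$ is
\[
k_+\big(y-(1-\beta_+)x\big)+k_-\big(y-(1-\beta_-)x\big),
\]
where each $k_\pm$ is a Gaussian density restricted to a half-line. Such a function satisfies
\[
\int(1+|y|)\,|k_\pm(y-s)-k_\pm(y-s')|\,dy\le C(1+|s|+|s'|)|s-s'|.
\]
Since $G=F+QG$, this proves \eqref{eq:G} for two positive arguments. Two negative arguments are handled by symmetry, and linear growth covers the remaining case.
\end{proof}

\begin{thm}\label{thm:climb}
Let the rule be DEAM or DEAM$^\circ$. There are $c_0>0$ and $n_0$ such that, in every dimension $n\ge n_0$, the rule climbs on an instance with signal-to-noise ratio at least $c_0n^{1/8}$.
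\end{thm}

\begin{proof}
For each $n$, take an arbitrary steady state of the pair in Table~\ref{tab:blocks}. Put $c=\cos\theta$ and $\Pi=1+|M|+|z|$. By Lemma~\ref{lem:steady}, every moment of $\Pi$ and $D$ is bounded uniformly. Below, constants $C$ do not depend on $\delta$ or $n$, and $n$ is large in terms of $\delta$.

\emph{Step 1: the angle.} Using $S^2/\sqrt N=\nu^2$, we compute
\begin{align*}
\mb m^\top P\mb g/\sqrt N&=(M+\nu)(z+\nu)+E_0,\\
E_0&=\nu^2(1+M/S)(1+z/S)+N'N^{-5/2}(M-1)(z-1),\\
|P\mb m|^2/N&=(M+\nu)^2+\tfrac{N'}{N}(M-1)^2+\tfrac1N(M+S)^2\ \ge\ 1/2,\\
|\mb g|^2&=(z+\nu)^2+(z+S)^2+N'N^{-4}(z-1)^2\ \ge\ S^2/4.
\end{align*}
In particular, $|E_0|\le2\nu^2\Pi^2$. Hence, with convergence locally uniform in $(M,z)$,
\begin{equation}\label{eq:cos}
|c|\le\frac{C\Pi^2}{S},\qquad Sc\to\phi(M)z,\qquad \phi(x)=\frac{x}{\sqrt{x^2+(x-1)^2}}.
\end{equation}
Moreover, $\sgn c=\sgn(Mz)$ outside the event $\mathcal B=\{\min(|M|,|z|)\le3\nu\Pi\}$.

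\emph{Step 2: the event $\mathcal B$ is rare.} Put $M_\pm=M+\beta_\pm(z-M)$. Given $M$, both variables have uniformly bounded densities. Since $1-\sin\theta\le c^2$,
\begin{equation}\label{eq:near}
|M'-M_{\sgn c}|\le C\Pi^5/S^2.
\end{equation}
The moment bounds give $\E[\Pi;\Pi>S^{1/12}]\le CS^{-2}$. On $\{\Pi\le S^{1/12}\}$, the right side of \eqref{eq:near} is at most $CS^{-19/12}$. Therefore
\begin{equation}\label{eq:anti}
\Pr(|M|\le r)=\Pr(|M'|\le r)\le C(r+S^{-3/2})\qquad(r>0).
\end{equation}
If $|M|\le3\nu\Pi$, then $\Pi\le2(1+|z|)$ and $|M|\le6\nu(1+|z|)$. We condition on $z$ and apply \eqref{eq:anti}. For the event $|z|\le3\nu\Pi$, we exchange the roles of $M$ and $z$ and use the Gaussian density. Together these give
\begin{equation}\label{eq:bad}
\E[\Pi;\mathcal B]\le C(\nu+S^{-3/2}).
\end{equation}

\emph{Step 3: the momentum has little bias.} Let $\widetilde M$ be the $Q$-step from $M$ that uses the same $z$. It has a bounded density, and it equals $M_{\sgn c}$ outside $\mathcal B$. By Lemma~\ref{lem:poisson} and stationarity,
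\[
\E M=\E[G(M)-QG(M)]=\E[G(M')-G(\widetilde M)].
\]
On $\mathcal B\cup\{\Pi>S^{1/12}\}$, we bound the integrand by $C\Pi$. On the complement we use \eqref{eq:G} and \eqref{eq:near}. There the Lipschitz term contributes at most $CS^{-2}$. The indicator is nonzero only if $|\widetilde M|\le CS^{-19/12}$, so it contributes at most $CS^{1/12}S^{-19/12}$. Consequently,
\begin{equation}\label{eq:EM}
\limsup_{n\to\infty}S\,|\E M|\le C_*\delta,
\end{equation}
with $C_*$ independent of $\delta$.

The law of $M$ also converges to $\mu$. Indeed, \eqref{eq:near} and \eqref{eq:bad} show that $M'-\widetilde M\to0$ in probability. Thus $\E[F(M)-QF(M)]\to0$ for every bounded Lipschitz $F$. The function $QF$ is continuous away from zero, and by \eqref{eq:anti} no limit law has an atom there. Every limit law is therefore $Q$-invariant.

\emph{Step 4: the backtrack creates a larger bias.} By \eqref{eq:scalar}, stationarity and \eqref{eq:cos},
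\[
\E D=\E M+\E[dD],\qquad \|D-M\|_{L^2}=\|dD\|_{L^2}\le C/S.
\]
Recall that $d=\frac12\min\{c,0\}$ and that $\E\min\{yz,0\}=-|y|/\sqrt{2\pi}$ for fixed $y$. From \eqref{eq:cos} and the moment bounds we obtain
\[
S\,\E[dD]\longrightarrow-\frac1{2\sqrt{2\pi}}\int x\,|\phi(x)|\,\mu(dx)=:-2\kappa.
\]
The law $\mu$ is symmetric with a density, and $|\phi(x)|>|\phi(-x)|$ for all $x>0$. Hence $\kappa>0$, and $\kappa$ does not depend on $\delta$.

Fix $\delta<\min\{1,\kappa/C_*,\kappa/5\}$. The steady states were chosen arbitrarily, so \eqref{eq:EM} shows that, for large $n$, every steady state has $\E D\le-\kappa/S$. Table~\ref{tab:blocks} gives
\[
\sum_i a_i^2/u_i=2S^2+o(1),\qquad \sum_i a_i\ge\sqrt N\,\nu=S^3/\delta.
\]
Since $|W|\le2$, equation \eqref{eq:rate} yields $\cR\ge(\kappa/\delta-5)S^2>0$.

By Lemma~\ref{lem:average}(b), the rule climbs on $(\mb a,\mb u\mb u^\top+\rho^2I)$ for small $\rho$. Finally, $|\mb a|\ge S$ and $|\mb u|^2=2+o(1)$, so the signal-to-noise ratio is at least $S/2$ when $\rho$ is small.
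\end{proof}

The failure persists when the objective has a minimizer.

\begin{cor}\label{cor:convex}
Take the rule and covariance of Theorem~\ref{thm:climb}, and fix $\mb w_1,\beta_2,\eta,\alpha$ and $p\in(0,1)$. There is a strictly convex Lipschitz function $f$, with Lipschitz gradient and a unique minimizer $\mb w^*$, such that the run with $\mb g_t=\nabla f(\mb w_t)+\bxi_t$ satisfies $\liminf_T f(\mb w_T)/\tau_T>0$ with probability at least $p$. For $\alpha=1/2$ and $f_t(\mb w)=f(\mb w)+\bxi_t^\top\mb w$,
\[
\E\sum_{t\le T}\big[f_t(\mb w_t)-f_t(\mb w^*)\big]=\Omega\big(T^{3/2}/\sqrt{\log T}\big).
\]
\end{cor}

\begin{proof}
First run the algorithm on $\mb a^\top\mb w+\rho\sqrt{1+|\mb w|^2}$, whose gradient is within $\rho$ of $\mb a$. Lemma~\ref{lem:average}(b) applies. In particular, there is $R$ such that $\inf_t\mb a^\top\mb w_t\ge1-R$ with probability at least $p$. Let $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise, and put
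\[
f(\mb w)=H(\mb a^\top\mb w+R)+\rho\sqrt{1+|\mb w|^2}.
\]
This function has the stated properties. On the event above, the two runs coincide, which proves the first claim.

The steps are bounded, because $|m_{t,i}|\le\max_{j\le t}|g_{j,i}|\le\sqrt{\hat v_{t,i}/(1-\beta_2)}$. So the terms $\bxi_t^\top(\mb w_t-\mb w^*)$ are integrable and have mean zero. The regret bound follows from Fatou's lemma and $\tau_t\asymp\sqrt{t/\log t}$.
\end{proof}

\section{Sharpness and Other Rules}

\subsection{Analysis of the Signal-to-Noise Threshold}

We now show that a larger signal forces descent. Coordinates with a strong signal descend individually. The remaining coordinates carry only a small part of $|\mb a|$, and this limits the bias that the angle can create in them.

\begin{thm}\label{thm:descend}
Suppose that $d$ is Lipschitz, $d\le0$ and $d(\pi/2)=0$. Suppose also that $|\beta-\beta^\circ|\le J$ for a Lipschitz function $\beta^\circ:[0,\pi]\to[\underline\beta,1]$. Then the rule descends on every instance in dimension $n$ whose signal-to-noise ratio is at least
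\[
C\big(n^{1/8}+Jn^{1/4}\big),
\]
where $C$ depends only on $\underline\beta$, $\bar d$ and the Lipschitz constants. This applies to DEAM$^\circ$ with $J=0$, and to DEAM with $J=\epsilon$.
\end{thm}

\begin{proof}
Multiplying all gradients by a positive constant does not change the iterates, so assume $\tr\Sigma=1$. In this proof, put
\[
S=|\mb a|,\qquad A=\sum_i a_i^2/\sigma_i,\qquad L=\sum_i|a_i|,\qquad H=A+L.
\]
Since $\sigma_i\le1$ and $\sum_i\sigma_i\le\sqrt n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:AL}
A\ge S^2,\qquad L\le\sqrt A\,n^{1/4}\le An^{1/4}/S.
\end{equation}

Take any steady state. Let $K_0=2C_2/(1-\bar d)$, with $C_2$ from \eqref{eq:moments}, and let $I=\{i:|a_i|\le K_0\sigma_i\}$. For $i\notin I$, Lemma~\ref{lem:steady} gives
\begin{equation}\label{eq:strong}
\frac{a_i\E q_i}{\sigma_i}\ge(1-\bar d)\frac{a_i^2}{\sigma_i}-C_2|a_i|\ge\frac{1-\bar d}2\cdot\frac{a_i^2}{\sigma_i}.
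\end{equation}
Let $\mb b$ agree with $\mb a$ on $I$ and vanish elsewhere, so that $|\mb b|\le K_0$. Put
\[
A_I=\mb b^\top P\mb a,\qquad X=\mb b^\top P\mb m,\qquad Y=\mb b^\top P\mb q,\qquad Z=\mb b^\top P\bxi.
\]
By \eqref{eq:moments}, applied to each coordinate, the $L^2$ norm of $X-A_I$ is $O(L)$, as is that of $Z$. The $L^2$ norms of $X$ and $\mb a^\top P\mb m$ are $O(H)$.

The angle $\theta_0=\angle(\mb e,\mb a)$ is independent of $\bxi$. Since $|\theta-\theta_0|\le\angle(\mb g,\mb a)\le\pi|\bxi|/S$, we have $\|\theta-\theta_0\|_{L^2}\le\pi/S$. The key estimate follows from $P\mb m=|P\mb m|\mb e$:
\[
|X\cos\theta_0|=\frac{|\mb b^\top\mb e|\,|\mb a^\top P\mb m|}{S}\le\frac{K_0|\mb a^\top P\mb m|}{S}.
\]
As $|\theta_0-\pi/2|\le\frac\pi2|\cos\theta_0|$, these two bounds imply
\begin{equation}\label{eq:key}
\E\big[|X|\,|\theta-\pi/2|\big]=O(H/S).
\end{equation}

Stationarity gives $\E[\beta(\theta)(A_I+Z-X)]=0$, and hence
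\[
\E[\beta^\circ(\theta)X]=A_I\,\E\beta^\circ(\theta)+\E[\beta^\circ(\theta)Z]+O(JL).
\]
The middle term on the right is $O(H/S)$, because $\E[\beta^\circ(\theta_0)Z]=0$. By \eqref{eq:key}, the left side is $\beta^\circ(\pi/2)\E X+O(H/S)$. Thus
\[
\E X\ge\underline\beta A_I-O(H/S+JL).
\]
For the backtrack, (S4) gives
\[
\E|Y-X|=\E|dY|\le\E|dX|+\bar d\,\E|Y-X|.
\]
Since $d$ is Lipschitz and vanishes at $\pi/2$, estimate \eqref{eq:key} yields $\E|Y-X|=O(H/S)$.

Adding \eqref{eq:strong} over $i\notin I$ to the resulting bound on $\E Y$, and using \eqref{eq:AL}, we obtain
\[
-\cR\ge A\left[\min\Big\{\underline\beta,\frac{1-\bar d}2\Big\}-O\Big(\frac1S+\frac{n^{1/4}}{S^2}+\frac{Jn^{1/4}}S\Big)\right].
\]
This is positive under the stated condition on $S$. Lemma~\ref{lem:average}(a) completes the proof.
\end{proof}

\subsection{Analysis of Other Weights and Backtrack Terms}

Bai et al.\ also test cosine, sigmoid and hyperbolic tangent backtrack terms, and a variant with no backtrack. Combined with the weight of DEAM$^\circ$, each of these is covered by the next theorem. Its proof uses both norms in $\cos\theta$ to concentrate the effect of the rule near one chosen value of the momentum and one chosen value of the noise.

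\begin{thm}\label{thm:rigid}
Consider a continuous rule that is $C^3$ on $[\pi/2-\zeta,\pi/2]$ and on $[\pi/2,\pi/2+\zeta]$ for some $\zeta>0$. If both $\beta$ and $d$ are constant, the rule descends on every instance. Otherwise, it climbs on some instance.
\end{thm}

\begin{proof}
For a constant rule, stationarity gives $\E\mb m=\mb a$ and $\E\mb q=\mb a/(1-d)$. Thus $\cR<0$, and Lemma~\ref{lem:average}(a) applies.

Now let the rule be nonconstant. In terms of $c=\cos\theta$, write $\beta=\beta_0+B(c)$ and $d=d_0+\Gamma(c)$, with $B(0)=\Gamma(0)=0$. For an integer $k\ge1$ and $y\ne0$, define
\[
\chi_{k,y}(s)=\frac{s}{\sqrt{s^2+k^2(s-y)^2}}.
\]
We study the recursion \eqref{eq:scalar} with
\begin{equation}\label{eq:ideal}
c=h\,\chi_{k,y}(M)\,\chi_{l,x}(z),\qquad 0<h<1,\quad x>0.
\end{equation}
Invariant laws are understood to have finite moments. As in Lemma~\ref{lem:steady}, these moments are bounded uniformly in all parameters.

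\emph{Step 1: a nonzero mean suffices.} Suppose that, for some parameters, $\E D$ is nonzero and has the same sign under all invariant laws. Choose $\nu=\pm N^{-1/4}$ of the opposite sign, and form the following rank-one pair:
\[
\begin{array}{c|cccc}
\text{coordinates}&N&k^2N&1&1\\ \hline
u_i&N^{-1/2}&N^{-2}&\sqrt{h^{-2}-1}&l/h\\
a_i/u_i&\nu&-y&0&-x
\end{array}
\]
As $N\to\infty$, locally uniformly in $(M,z)$,
\[
\frac{\mb m^\top P\mb g}{\sqrt N}\to Mz,\qquad
\frac{|P\mb m|^2}{N}\to M^2+k^2(M-y)^2,\qquad
|\mb g|^2\to\frac{z^2+l^2(z-x)^2}{h^2}.
\]
The last two limits never vanish, so the cosine converges locally uniformly to \eqref{eq:ideal}. The rule is continuous. Hence every limit of steady-state laws of $(M,D)$ is invariant for \eqref{eq:ideal}. For large $N$, it follows that $\E D$ has the assumed sign and is bounded away from zero, uniformly over steady states. By \eqref{eq:rate},
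\[
\cR=-\sqrt N\,\nu\,\E D+O(1)>0,
\]
and Lemma~\ref{lem:average}(b) gives an instance on which the rule climbs.

\emph{Step 2: an identity for the mean.} Taking expectations in \eqref{eq:scalar} gives
\begin{equation}\label{eq:Phi}
\beta_0(1-d_0)\E D=\Phi:=\E\big[B(c)(z-M)+\beta_0\Gamma(c)D\big].
\end{equation}
If $h\to0$ or $l\to\infty$, then $c\to0$ in probability. Any choice of invariant laws then converges, with its moments, to the unique invariant law of the linear recursion with coefficients $\beta_0,d_0$. Write $\E_0$ for expectation under this law, with $z$ independent. The law is centered Gaussian, $M$ has positive variance, and
\[
\E_0[D\mid M]=rM,\qquad r=\sum_{j\ge0}d_0^j(1-\beta_0)^j=\frac1{1-d_0(1-\beta_0)}>0.
\]
It suffices to find a nonzero limit for a positive multiple of $\Phi$ that does not depend on the choice of invariant laws. By Taylor's theorem, one of the following two cases holds.

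\emph{Step 3: a nonzero term of order one or two.} Suppose that, for some $p\in\{1,2\}$,
\[
(B,\Gamma)(\pm t)=(b_\pm,\gamma_\pm)t^p+o(t^p)\qquad(t\downarrow0),
\]
where the four coefficients are not all zero. Put
\[
\Psi(M,z)=b_{\sgn(Mz)}(z-M)+\beta_0r\gamma_{\sgn(Mz)}M.
\]
We can choose $x>0$ and $y\ne0$ with $\Psi(y,x)\ne0$. Take $l=k$. As $h\to0$,
\begin{equation}\label{eq:caseA}
h^{-p}\Phi\to\E_0\big[|\chi_{k,y}(M)|^p\,|\chi_{k,x}(z)|^p\,\Psi(M,z)\big].
\end{equation}
As $k\to\infty$, the function $|k\chi_{k,y}(s)|^p$ increases to $|s|^p/|s-y|^p$. This limit is not integrable at $y$, and it is bounded outside every neighborhood of $y$. Consequently, the right side of \eqref{eq:caseA}, divided by $\E_0[|\chi_{k,y}(M)\chi_{k,x}(z)|^p]$, tends to $\Psi(y,x)$. The limit in \eqref{eq:caseA} is therefore nonzero for large $k$.

\emph{Step 4: both $B$ and $\Gamma$ are $O(|c|^3)$.} For a continuous function $F$ on $[-1,1]$ with $F(t)=O(|t|^3)$, define
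\[
\cA F(t)=\int_\R F\big(t/\sqrt{1+s^2}\big)\,ds.
\]
This function is again continuous and $O(|t|^3)$.

The operator $\cA$ is injective. Indeed, suppose that $\cA F=0$, and put $F_\pm(v)=F(\pm v^{-1/2})$ for $v\ge1$. A change of variables gives $\int_\R F_\pm(v+s^2)\,ds=0$. Replace $v$ by $v+s'^2$ and integrate over $s'$. Since $F_\pm(v)=O(v^{-3/2})$, we may use polar coordinates, which give $\pi\int_v^\infty F_\pm=0$ for every $v\ge1$. Hence $F=0$.

For every continuous integrable function $\omega$, we have, uniformly in $t\in[-1,1]$,
\begin{equation}\label{eq:bump}
k\int_\R F\big(t\chi_{k,y}(v)\big)\omega(v)\,dv\longrightarrow|y|\,\omega(y)\,\cA F(t\sgn y)\qquad(k\to\infty).
\end{equation}
To see this, note that $|\chi_{k,y}(v)|\le3/k$ on $|v-y|\ge|y|/2$, so this region contributes $O(k^{-2})$. On the remaining interval, substitute $v=y+|y|s/k$. The integrand then converges uniformly in $t$ and is dominated by $C(1+s^2)^{-3/2}$.

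Let $\varphi$ be the standard normal density. Apply \eqref{eq:bump} to the integral over $z$ in \eqref{eq:Phi}, and use Step 2. As $l\to\infty$,
\begin{equation}\label{eq:caseB}
l\,\Phi\to x\varphi(x)\,\E_0\Big[\cA B\big(h\chi_{k,y}(M)\big)(x-M)+\beta_0r\,\cA\Gamma\big(h\chi_{k,y}(M)\big)M\Big].
\end{equation}
Now apply \eqref{eq:bump} to the integral over $M$. As $k\to\infty$, $k$ times the right side of \eqref{eq:caseB} tends to a positive multiple of
\[
\cA^2B(h\sgn y)\,(x-y)+\beta_0r\,\cA^2\Gamma(h\sgn y)\,y.
\]
The rule is nonconstant and $\cA^2$ is injective. We can therefore choose $h\in(0,1)$ and $\sgn y$ so that the two coefficients are not both zero, and then choose $x$ and $|y|$ so that the expression is nonzero. For large $k$, the limit in \eqref{eq:caseB} is nonzero, which completes the proof.
\end{proof}

\section{Conclusion}

We have shown that DEAM can drive a convex loss to infinity under additive Gaussian noise, and that no dimension-free bound on the relative noise level prevents this. For its continuous version, the signal-to-noise ratio that guarantees descent on linear losses is $\Theta(n^{1/8})$. Within the continuous rules of Theorem~\ref{thm:rigid}, descent on every Gaussian instance requires ignoring the angle altogether.

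Two questions remain open, and both concern a jump at $\pi/2$. For DEAM with its jump, we have only placed the threshold exponent between $1/8$ and $1/4$. We have also not determined whether a nonconstant rule that uses only the sign of $\cos\theta$ can descend on every Gaussian instance. Such a rule does not see the two norms on which our constructions rely.

\end{document}
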